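\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,mathtools,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Trace}{Trace}
\newcommand{\E}{\mathbb E}
\newcommand{\Hinf}{\mathcal H_{\inf}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{The Price of Non-Associativity:\\ {\Large Sharp Stability of Algebraic Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algebraic complexity of a finite operation is the infimum of parameter sensitivity over exact operator-valued factorizations of its table. Huh, Horesh and Jeong proved that a quasigroup of order $n$ has complexity at least $3n^2$, with equality exactly for group isotopes. Their gap for the other quasigroups comes from compactness and carries no estimate. We ask how much a departure from group structure must cost. If $d$ cells have to be erased before the table embeds in a group, we prove that the complexity exceeds $3n^2$ by at least an absolute constant times
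\[
\max\{n^{2/3}d^{7/12},\ n^{1/2}d^{3/4}\}.
\]
When $n$ is a power of two, tables built from Pauli groups attain this order at every scale of $d$. The least excess of a quasigroup that is not a group isotope is $(12+o(1))n^{2/3}$ for even $n$, and $n^{2/3+o(1)}$ for all $n$. Every factorization whose excess is below a small multiple of $n$ is close to a regular representation, with squared distance bounded linearly in the excess.
\end{abstract}

\section{Introduction}

An objective that prefers groups is most informative when the preference is stable: a nearly optimal value should certify nearly exact group structure, at a rate that survives as the table grows. We study this question for the factorization model of \citet{huh2025}, which represents symbols by matrices and penalizes the sensitivity of its predictions to those matrices.

\citet{hhj} characterized the exact optimum. For a quasigroup $\delta$ of order $n$, the infimal sensitivity $\Hinf(\delta)$ is at least $3n^2$. Equality holds precisely for group isotopes, and the minimizers are then regular representations. All other quasigroups of order $n$ lie above the floor by some positive amount, which their argument does not estimate. Their experiments also suggest that the excess grows with the number of associativity failures.

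In this work, we replace the dichotomy by an inequality of optimal order, and we compute the gap asymptotically for even $n$.

\subsection{Background: Exact vs.\ Approximate Group Structure}

\paragraph{Exact Floor Attainment.}
The closest earlier result is the characterization of \citet{hhj}, which rests on a matrix AM--GM inequality and its equality case. A later note \citep{huh2026} asks about recovery from partial observations, a different question from ours. We know of no earlier quantitative estimate of the excess $\Hinf(\delta)-3n^2$.

\paragraph{Approximate Groups and Representations.}
Levi showed that a quasigroup with almost all triples associative agrees almost everywhere with a group; see the account of \citet{gl}, who treat a positive proportion of associative triples. \citet{gh} showed that an approximate unitary representation of a given finite group is close to an exact one; see also \citet{dot}. In our setting no group is given, and the matrices need not be unitary or bounded, since the objective controls only their pairwise products. Large perturbations of small rank turn out to be the cheapest way to alter a table, and they determine both exponents.

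\subsection{Our Contributions}

Let $d(\delta)$ be the least number of cells whose erasure leaves a partial table that embeds in a finite group, and put
\[
\Phi_n(d)\coloneqq\max\{n^{2/3}d^{7/12},\ n^{1/2}d^{3/4}\}.
\]
The first term is the larger one when $d<n$, and the second when $d>n$.

\begin{itemize}[leftmargin=2em]
\item \textbf{From Local Stability to a Latent Group (Sections~\ref{sec:local} and~\ref{sec:group}):}
After a gauge transformation, a factorization of small relative excess is close to an approximate representation of a group of order about $n$.

\item \textbf{Stability of the Complexity Floor (Section~\ref{sec:stability}):}
Every quasigroup satisfies $\Hinf(\delta)\ge3n^2+c_0\Phi_n(d(\delta))$ with an absolute constant $c_0>0$ (Theorem~\ref{thm:main}). This yields a lower bound in terms of the associativity violation studied numerically by \citet{hhj}.

\item \textbf{Matching Constructions (Section~\ref{sec:sharp}):}
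For $n$ a power of two, the bound is attained up to a constant factor at every scale from $d\asymp1$ to $d\asymp n^2$ (Theorem~\ref{thm:sharp}).

\item \textbf{Near-Minimizers and the Associativity Gap (Section~\ref{sec:gap}):}
The classification of minimizers is stable up to an excess of order $n$ (Theorem~\ref{thm:rigid}). The associativity gap is at least $(12-o(1))n^{2/3}$, and the constant $12$ is optimal along even $n$ (Theorem~\ref{thm:gap}).
\end{itemize}

\section{Theoretical Framework}

\subsection{Modeling Framework}

\paragraph{Notations.}
On $\mathbb C^{n\times n}$ we use $\Tr=\frac1n\Trace$, $\langle X,Y\rangle=\Tr(X^\dagger Y)$ and $\|X\|^2=\langle X,X\rangle$. Thus $\|X\|_{\op}\le\sqrt n\,\|X\|$. The unnormalized Euclidean norm of a matrix or tensor is $\|\cdot\|_F$. The symbol $\E$ denotes a uniform average. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

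\paragraph{Targets.}
Throughout, $\delta_{abc}=\mathbb I_{\{a\circ b=c\}}$ is the tensor of a quasigroup $(Q,\circ)$ of order $n$. A \emph{cell} is a triple with $\delta_{abc}=1$. Rows $a$, columns $b$ and outputs $c$ are called \emph{lines}. Two lines of different types lie on exactly one cell.

\paragraph{Sensitivity Objective.}
A \emph{factorization} of $\delta$ is a family $\Theta=(A_a,B_b,C_c)$ of $n\times n$ matrices such that $T_{abc}\coloneqq\Tr(A_aB_bC_c)$ equals $\delta_{abc}$ on all of $Q^3$. The \emph{excess} of a cell and the sensitivity are
\[
e_{abc}\coloneqq\|A_aB_b\|^2+\|B_bC_c\|^2+\|C_cA_a\|^2-3,
\qquad
\mathcal H(\Theta)\coloneqq3n^2+\sum_{\text{cells}}e_{abc}.
\]
We write $e_{ab*}$, $e_{*bc}$, $e_{a*c}$ for the excess of the cell determined by the two given lines. The algebraic complexity $\Hinf(\delta)$ is the infimum of $\mathcal H$ over factorizations of $\delta$.

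\begin{definition}[Distance from Group Structure]
A \emph{labeling} consists of a finite group $G$ and injections $\alpha,\beta,\gamma:Q\to G$. A cell is \emph{mislabeled} if $\alpha(a)\beta(b)\gamma(c)\ne1$. The distance $d(\delta)$ is the least number of mislabeled cells in a labeling.
\end{definition}

The group may have any order, so a table obtained from a group by inserting one new element counts as close to group structure. The distance vanishes exactly for group isotopes (see Corollary~\ref{cor:nu}).

\subsection{Intrinsic Model Symmetries}

A \emph{gauge transformation} replaces $\Theta$ by $(S_1A_aS_2^{-1},S_2B_bS_3^{-1},S_3C_cS_1^{-1})$ with invertible $S_i$. It preserves $T$, and it preserves $\mathcal H$ when the $S_i$ are unitary. All our definitions are also invariant under cyclic permutation of the three roles, so we often treat only rows.

\section{Local Stability of the Matrix AM--GM Inequality}
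\label{sec:local}

By the periodic Schur decomposition \citep{bgv}, a unitary gauge makes any three matrices $A,B,C$ simultaneously upper triangular. The numbers $\mu_i=A_{ii}B_{ii}C_{ii}$ are then the eigenvalues of $ABC$. Hence $\sigma\coloneqq\E_i|\mu_i|^{4/3}$ is invariant under \emph{all} gauge transformations. Jensen's inequality and scalar AM--GM on the diagonals give
\begin{equation}\label{eq:amgm}
3|\Tr(ABC)|^{4/3}\le3\sigma\le\|AB\|^2+\|BC\|^2+\|CA\|^2.
\end{equation}
This is the matrix AM--GM inequality of \citet{hhj}, with its spectral middle term retained. In particular $e_{abc}\ge0$.

\begin{lemma}[Unitary Rounding]\label{lem:round}
If $\Tr(ABC)=1$ and $\sigma\le1+e/3$, there are unitaries $U,V,W$ with $UVW=I_n$ and
\[
\|A-U\|^2+\|B-V\|^2+\|C-W\|^2\le\|A\|^2+\|B\|^2+\|C\|^2-3+O(e).
\]
\end{lemma}

\begin{proof}
Work in triangular form. For $\omega=r\exp(\mathrm i\varphi)$ with $|\varphi|\le\pi/3$,
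\[
p(\omega)\coloneqq3|\omega|^4-4\operatorname{Re}\omega^3+1=(r-1)^2(3r^2+2r+1)+4r^3(1-\cos3\varphi)\gtrsim(r+2)|\omega-1|^2.
\]
For $r\ge1/2$ this follows termwise from $|\omega-1|^2=(r-1)^2+2r(1-\cos\varphi)$, and for $r<1/2$ from $p\ge1/4$. Let $\omega_i=r_i\exp(\mathrm i\varphi_i)$ be a cube root of $\mu_i$ in this sector. Then $\E p(\omega_i)=3\sigma-3\le e$. Since $\omega^3-1=3(\omega-1)+(\omega-1)^2(\omega+2)$ and $\E\omega_i^3=1$,
\begin{equation}\label{eq:roots}
\E|\omega_i-1|^2+|\E\omega_i-1|\lesssim e.
\end{equation}
Choose diagonal unitaries with $UVW=I_n$ such that $A_{ii}=|A_{ii}|\exp(\mathrm i\varphi_i)U_{ii}$, and likewise for $B,V$ and $C,W$. If $\mu_i=0$, one of the three phases is free, so this remains possible. By AM--GM,
\[
\operatorname{Re}\big(\langle U,A\rangle+\langle V,B\rangle+\langle W,C\rangle\big)\ge3\,\E\, r_i\cos\varphi_i\ge3-O(e).
\]
Expanding the three squared distances proves the lemma.
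\end{proof}

Closeness in $\|\cdot\|$ does not control the trace of a triple product uniformly in $n$. The next lemma shows that $\sigma$ supplies the missing control.

\begin{lemma}[Trace Comparison]\label{lem:trace}
Let $U,V,W$ be unitary, and suppose $\|A-U\|\le x$, $\|B-V\|\le y\le1$ and $\|C-W\|\le z\le1$. Then
\[
|\Tr(ABC)-\Tr(AVW)|\lesssim(1+x)(y+z)+\min\{\sqrt n\,xyz,\ (xyz)^{1/3}\sigma^{1/2}\}.
\]
\end{lemma}

\begin{proof}
Put $X=A-U$, $Y=B-V$, $Z=C-W$. The identity
\begin{equation}\label{eq:expand}
ABC-AVW=AYW+AVZ+UYZ+XYZ
\end{equation}
gives the bound with $\sqrt n\,xyz$.

For the other bound, make $A,B,C$ upper triangular and apply the same gauge to $U,V,W$. Let $L$ and $L'$ be the strictly lower triangular parts of $V$ and $W$. Then $\|L\|\le y$ and $\|L'\|\le z$. We use a device familiar from the theory of triangular truncation \citep{gk}. As $L^\dagger(V-L)$ is strictly upper triangular, the Hermitian matrix $L^\dagger L$ agrees with $L^\dagger V$ on and below the diagonal. Hence $\|L^\dagger L\|^2\le2\|L^\dagger V\|^2\le2y^2$, and similarly for $L'$. It follows that $\|LL'\|^2\le\|L^\dagger L\|\,\|L'L'^\dagger\|\le2yz$. Expanding $\Tr(A(V-L)(W-L'))=\E_iA_{ii}V_{ii}W_{ii}$ now gives
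\[
|\Tr(AVW)-\E_iA_{ii}V_{ii}W_{ii}|\lesssim(1+x)(y+z).
\]
We have $\Tr(ABC)=\E_i\mu_i$. By the scalar version of \eqref{eq:expand}, it remains to bound $\E_i|X_{ii}Y_{ii}Z_{ii}|$. Indices at which some factor has modulus at most $2$ contribute at most $2(xy+yz+zx)$. At the other indices $|X_{ii}|\le2|A_{ii}|$, and likewise for $Y,Z$, so
\[
|X_{ii}Y_{ii}Z_{ii}|\le4|X_{ii}Y_{ii}Z_{ii}|^{1/3}|\mu_i|^{2/3}.
\]
H\"older's inequality with exponents $(6,6,6,2)$ bounds their contribution by $4(xyz)^{1/3}\sigma^{1/2}$.
\end{proof}

\section{Global Alignment and the Latent Group}
\label{sec:group}

Here and in the estimates leading to Theorem~\ref{thm:main}, we fix a factorization with
\[
\mathcal H(\Theta)\le(3+\epsilon)n^2,\qquad0<\epsilon\le\epsilon_0,\qquad k\coloneqq n\epsilon.
\]
We use three small absolute constants, chosen in the order $\eta$, $\epsilon_0$, $k_0$. The gauge in the next lemma is a cyclic form of the spherical Aluthge transform \citep{cy}.

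\begin{lemma}[Balancing Gauge]\label{lem:gauge}
After a gauge transformation, $\E_a\|A_a\|^2+\E_b\|B_b\|^2+\E_c\|C_c\|^2\le3+O(\epsilon)$. If $k\le k_0$, this already holds for the original parameters.
\end{lemma}

\begin{proof}
For $s>0$ let $P_A=(\E_aA_a^\dagger A_a+sI_n)^{1/2}$, and define $P_B,P_C$ likewise. Take $(S_1,S_2,S_3)=(P_C^{1/2},P_A^{1/2},P_B^{1/2})$. Then
\[
\E_a\|P_C^{1/2}A_aP_A^{-1/2}\|^2=\E_a\langle A_aP_A^{-1},P_CA_a\rangle\le\tfrac12\big(1+\E_{a,c}\|C_cA_a\|^2+s\,\E_a\|A_a\|^2\big).
\]
Add the three cyclic versions and take $s$ small. The second assertion is needed only in Section~\ref{sec:gap} and is proved in Appendix~\ref{app:gauge}.
\end{proof}

From now on $A,B,C$ are the transformed slices, with no transformation made if $k\le k_0$. \emph{The excesses $e_{abc}$ keep their original values.} Write $\sigma_{abc}$ for the invariant $\sigma$ of $(A_a,B_b,C_c)$. By \eqref{eq:amgm} in the original gauge,
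\begin{equation}\label{eq:sigma}
\sigma_{abc}\le1+e_{abc}/3\ \text{ on cells},\qquad
\sigma_{abc}\le3+e_{ab*}+e_{*bc}+e_{a*c}\ \text{ on all triples}.
\end{equation}
Let $\hat A_a,\hat B_b,\hat C_c$ be nearest unitaries to the slices. For a cell put
\[
\phi_{abc}\coloneqq\epsilon+e_{abc}+\|A_a-\hat A_a\|^2+\|B_b-\hat B_b\|^2+\|C_c-\hat C_c\|^2+\|\hat A_a\hat B_b\hat C_c-I_n\|^2.
\]
Every unitary $U$ satisfies $\|A_a-\hat A_a\|\le\|A_a-U\|$ and $\|\hat A_a-U\|\le2\|A_a-U\|$. Lemmas~\ref{lem:round} and~\ref{lem:gauge} therefore give $\E\phi\lesssim\epsilon$. Let $t_a^2$, $t_b^2$, $t_c^2$ be the averages of $\phi$ over row $a$, column $b$ and output $c$, respectively. These numbers are at least $\epsilon$ and have mean $O(\epsilon)$.

\begin{lemma}[Separation]\label{lem:sep}
For $a\ne a'$ we have $|\langle\hat A_{a'},\hat A_a\rangle|\lesssim t_a+t_{a'}$. The same holds for columns and outputs.
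\end{lemma}

\begin{proof}
We may assume $t_a,t_{a'}\le1$. By Markov's inequality, some cell $(a',b,c)$ has $t_b,t_c\lesssim\sqrt\epsilon$, $\phi_{a'bc}\lesssim t_{a'}^2$ and $e_{ab*}+e_{a*c}\lesssim t_a^2$. Then $\sigma_{abc}\lesssim1$ by \eqref{eq:sigma}, while $T_{abc}=0$. Lemma~\ref{lem:trace} gives $|\Tr(A_a\hat B_b\hat C_c)|\lesssim t_a$. Finally, $\|A_a-\hat A_a\|\le t_a$ and $\|\hat B_b\hat C_c-\hat A_{a'}^\dagger\|\lesssim t_{a'}$.
\end{proof}

We obtain a group from the approximate symmetries of the family $\hat A$, in the spirit of classical small-doubling arguments such as that of \citet{fournier}.

\begin{proposition}[Latent Group]\label{prop:group}
After a further unitary gauge transformation, there are a finite group $G$, a map $\pi:G\to\mathrm U(n)$ with $\pi(1)=I_n$, and maps $\alpha,\beta,\gamma:Q\to G$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
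\item $\|\pi(g)\pi(h)-\pi(gh)\|\lesssim\sqrt\epsilon$ for all $g,h$, and $|\langle\pi(g),\pi(h)\rangle|\lesssim\sqrt\epsilon$ for $g\ne h$.
\item Put $U_a=\pi(\alpha(a))$, $V_b=\pi(\beta(b))$, $W_c=\pi(\gamma(c))$. The \emph{weights}
\[
x_a\coloneqq t_a+\|A_a-U_a\|,\qquad y_b\coloneqq t_b+\|B_b-V_b\|,\qquad z_c\coloneqq t_c+\|C_c-W_c\|
\]
satisfy $\sum_ax_a^2+\sum_by_b^2+\sum_cz_c^2\lesssim k$.
\item Call a line \emph{light} if its weight is at most $\eta$, and \emph{heavy} otherwise. Each of $\alpha,\beta,\gamma$ is injective on light lines, and $|G|=(1+O(\epsilon))n$.
\end{enumerate}
The constants in (i) and (ii) do not depend on $\eta$.
\end{proposition}

\begin{proof}
Choose $a_0,b_0$ with $t_{a_0},t_{b_0}\lesssim\sqrt\epsilon$, and a unitary gauge with $\hat A_{a_0}=\hat B_{b_0}=I_n$. For two families of unitaries indexed by $Q$, define the matching distance
\[
\mathsf m(F,F')\coloneqq\min_{\psi\in\operatorname{Sym}(Q)}\big(\E_q\|F_q-F'_{\psi(q)}\|^2\big)^{1/2}.
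\]
This pseudometric is invariant under simultaneous left multiplication by a unitary. The cells of row $a$ show that $\mathsf m(\hat A_a\hat B,\hat C^\dagger)\le t_a$. Row $a_0$ and column $b_0$ show that $\hat A$, $\hat B$ and $\hat C^\dagger$ are at mutual distance $O(\sqrt\epsilon)$. Hence $\ell(g)\coloneqq\mathsf m(g\hat A,\hat A)$, defined for $g\in\mathrm U(n)$, satisfies
\[
\ell(gh)\le\ell(g)+\ell(h),\qquad\ell(g^\dagger)=\ell(g),\qquad\ell(\hat A_a)\lesssim t_a.
\]
Let $\mathcal S$ consist of all $\hat A_{a'}\hat A_a^\dagger$ with $t_a^2,t_{a'}^2\le10\,\E\phi$. Its elements have $\ell\lesssim\sqrt\epsilon$. By Lemma~\ref{lem:sep}, each is $I_n$ or has normalized trace $O(\sqrt\epsilon)$. Moreover,
\begin{equation}\label{eq:snap}
\text{every unitary $g$ is within $2\ell(g)$ of $\mathcal S$.}
\end{equation}
Indeed, in an optimal matching at least $3/4$ of the pairs $(a,a')$ have $\|g\hat A_a-\hat A_{a'}\|\le2\ell(g)$, and at most $2/10$ of the pairs violate the conditions on $t_a,t_{a'}$.

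For $g,h\in\mathcal S$, apply \eqref{eq:snap} to $gh^\dagger$. It shows that either $\|g-h\|\lesssim\sqrt\epsilon$ or $|\langle g,h\rangle|\lesssim\sqrt\epsilon$. For small $\epsilon_0$, the relation $\|g-h\|<1$ is therefore an equivalence relation on $\mathcal S$. Let $G$ be the set of classes and let $\pi$ select representatives, including $I_n$. By \eqref{eq:snap}, $\pi(g)\pi(h)$ is within $O(\sqrt\epsilon)$ of a unique representative, which we define to be $\pi(gh)$. Both $\pi((g_1g_2)g_3)$ and $\pi(g_1(g_2g_3))$ are within $O(\sqrt\epsilon)$ of $\pi(g_1)\pi(g_2)\pi(g_3)$, so the product is associative. The class of $I_n$ is an identity, and inverses exist because $\mathcal S^\dagger=\mathcal S$. This proves (i).

Let $\alpha(a),\beta(b),\gamma(c)$ index representatives nearest to $\hat A_a,\hat B_b,\hat C_c$. By \eqref{eq:snap}, $\|\hat A_a-U_a\|\lesssim t_a$. The matchings of $\hat B$ and $\hat C^\dagger$ with $\hat A$, together with $\|\pi(g)^\dagger-\pi(g^{-1})\|\lesssim\sqrt\epsilon$, give mean squared errors $O(\epsilon)$ for the other two families. This proves (ii).

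Two distinct light rows with the same label would have $\|\hat A_a-\hat A_{a'}\|\le2\eta$, contradicting Lemma~\ref{lem:sep} for small $\eta$. The same applies to columns and outputs. There are $O(k)$ heavy lines, so $|G|\ge(1-O(\epsilon))n$. Finally, since $\ell(\pi(g))\lesssim\sqrt\epsilon$, each $g\in G$ has at least $(1-O(\epsilon))n$ pairs $(a,a')$ with $\|\pi(g)\hat A_a-\hat A_{a'}\|<1/2$. No pair serves two elements of $G$, so $|G|\le(1+O(\epsilon))n$.
\end{proof}

\section{Quasigroups: Stability of the Complexity Floor}
\label{sec:stability}

Discarding the heavy lines could cost order $\epsilon n^2$ cells, which is more than the optimal bound allows. We therefore relabel them, using the zero predictions off the support.

\begin{lemma}[Mislabeled Cells Require a Cubic Interaction]\label{lem:cubic}
There is a labeling, agreeing with $\alpha,\beta,\gamma$ on light lines, in which all but $O(k^2+n^2\epsilon^{3/2})$ mislabeled cells satisfy both
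\begin{equation}\label{eq:cubic}
n(x_ay_bz_c)^2\ge\eta^2\qquad\text{and}\qquad(x_ay_bz_c)^{2/3}(1+e_{abc})\ge\eta^2.
\end{equation}
The weights are those of Proposition~\ref{prop:group}.
\end{lemma}

\begin{proof}
For $g\in G$, let $\mathcal P_g$ be the set of pairs $(b,c)$ of light lines with $g\beta(b)\gamma(c)=1$. By Proposition~\ref{prop:group}(iii), no line occurs twice in $\mathcal P_g$, and $0.9n\le|\mathcal P_g|\le n$. Call $g$ \emph{tame} if $\sum_{\mathcal P_g}e_{*bc}\le n\epsilon^{-1/2}$. At most $n\epsilon^{3/2}$ elements are not tame. Say that row $a$ \emph{matches} $g$ if
\[
g\text{ is tame},\qquad x_a\le\eta\epsilon^{-1/4},\qquad|\langle\pi(g),A_a\rangle|\ge1/2.
\]

Suppose $a$ matches $g$. By Markov's inequality, \eqref{eq:sigma} and $t_a^2\le\epsilon^{-1/2}$, more than $2n/3$ pairs in $\mathcal P_g$ have $y_b,z_c\lesssim\sqrt\epsilon$ and $\sigma_{abc}\lesssim\epsilon^{-1/2}$. Also $\|V_bW_c-\pi(g)^\dagger\|\lesssim\sqrt\epsilon$. For these pairs, Lemma~\ref{lem:trace} gives
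\[
|T_{abc}-\langle\pi(g),A_a\rangle|\lesssim(1+x_a)\sqrt\epsilon+(x_a\epsilon)^{1/3}\epsilon^{-1/4}\lesssim\epsilon^{1/4}+\eta^{1/3}.
\]
Thus $T_{abc}\ne0$, so more than $2n/3$ pairs of $\mathcal P_g$ form cells with $a$. It follows that a row matches at most one element. It also follows that an element is matched by at most one row, since a pair $(b,c)$ lies on only one cell.

Give each heavy row the element it matches, if there is one. This creates no collision with a light row, because a light row matches its own label whenever that label is tame. Give the remaining heavy rows distinct labels in $G\times\mathbb Z_{n+1}$ outside $G\times\{0\}$. Treat columns and outputs in the same way.

Now set aside the following cells.
\begin{itemize}[leftmargin=2em]
\item Cells in which some two weights have product above $\eta^2$. There are $O(k^2)$, since $\sum_{a,b}x_a^2y_b^2\lesssim k^2$.
\item Cells on a line of weight above $\eta\epsilon^{-1/4}$. There are $O(n^2\epsilon^{3/2})$.
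\item Cells with $(b,c)\in\mathcal P_g$ for a non-tame $g$, and their cyclic analogues. There are $O(n^2\epsilon^{3/2})$.
\end{itemize}
Any other cell has two light lines, say $b$ and $c$. Then $(b,c)\in\mathcal P_g$ for a tame $g$, and $(1+x_a)(y_b+z_c)\le4\eta$. If either inequality in \eqref{eq:cubic} fails, Lemma~\ref{lem:trace} and $\sqrt\epsilon\le y_b$ give $|1-\langle\pi(g),A_a\rangle|\lesssim\eta$. So $a$ matches $g$. If $a$ is heavy, its label is $g$ by construction. If $a$ is light, then $|\langle\pi(g),U_a\rangle|\ge1/2-\eta$, which forces $\alpha(a)=g$. In both cases the cell is correctly labeled.
\end{proof}

\begin{proposition}[Dense Bound]\label{prop:dense}
This labeling has $O(n^2\epsilon^{4/3})$ mislabeled cells.
\end{proposition}

\begin{proof}
The exceptions in Lemma~\ref{lem:cubic} are within the bound. By AM--GM,
\[
\sum_{\text{cells}}(x_ay_bz_c)^{4/3}\le\frac13\sum_{\text{cells}}(x_a^2y_b^2+y_b^2z_c^2+z_c^2x_a^2)\lesssim n^2\epsilon^2.
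\]
Hence $O(n^2\epsilon^{4/3})$ cells have $x_ay_bz_c>\sqrt\epsilon$. Any other cell satisfying \eqref{eq:cubic} has $e_{abc}\gtrsim\epsilon^{-1/3}$. The total excess is at most $n^2\epsilon$, so there are $O(n^2\epsilon^{4/3})$ such cells as well.
\end{proof}

For $k<n^{1/4}$ a stronger bound holds. Its proof, in Appendix~\ref{app:sparse}, uses the fact that a sparse change of the table must be spread over many linearly independent perturbations of the slices.

\begin{proposition}[Sparse Bound]\label{prop:sparse}
The same labeling has $O\big((nk^3)^{4/7}\big)$ mislabeled cells.
\end{proposition}

\begin{theorem}[Stability of the Complexity Floor]\label{thm:main}
There is an absolute constant $c_0>0$ such that every quasigroup $\delta$ of order $n$ satisfies
\[
\Hinf(\delta)\ \ge\ 3n^2+c_0\max\{n^{2/3}d(\delta)^{7/12},\ n^{1/2}d(\delta)^{3/4}\}.
\]
\end{theorem}

\begin{proof}
Let $E>\Hinf(\delta)-3n^2$ and $\epsilon=E/n^2$. If $\epsilon>\epsilon_0$, then $\Phi_n(d(\delta))\le n^2\lesssim E$. Otherwise Propositions~\ref{prop:dense} and~\ref{prop:sparse} give $d(\delta)\lesssim n^{-2/3}E^{4/3}$ and $d(\delta)\lesssim(E^3/n^2)^{4/7}$. Together these say that $\Phi_n(d(\delta))\lesssim E$. Let $E$ decrease to $\Hinf(\delta)-3n^2$.
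\end{proof}

\citet{hhj} define $\nu(\delta)$ as $n^{-2}$ times the least number of non-associative triples in a loop isotopic to $\delta$. Thus $\nu(\delta)/n$ is the least fraction of such triples.

\begin{corollary}[Complexity Controls Associativity]\label{cor:nu}
We have $\nu(\delta)\le12\,d(\delta)/n$, and hence
\[
\frac{\Hinf(\delta)}{3n^2}-1\gtrsim\Big(\frac{\nu(\delta)}n\Big)^{3/4}.
\]
\end{corollary}

\begin{proof}
Fix an optimal labeling and put $f(x)=\gamma(x)^{-1}$. For random $u,v\in Q$, consider the loop isotope $x\star y=(x/v)\circ(u\backslash y)$. If the cells at positions $(x/v,v)$, $(u,u\backslash y)$ and $(x/v,u\backslash y)$ are correctly labeled, then
\[
f(x\star y)=f(x)\,(\alpha(u)\beta(v))^{-1}f(y).
\]
Testing associativity on a random triple involves four products, hence twelve cells, each uniformly distributed. Since $f$ is injective, the test fails with probability at most $12\,d(\delta)/n^2$. Now apply Theorem~\ref{thm:main}.
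\end{proof}

\section{Matching Constructions from Pauli Groups}
\label{sec:sharp}

Let $G$ be a group of order $n$ with left-regular representation $\lambda$, and put $\delta^G_{abc}=\mathbb I_{\{abc=1\}}$. In this section $\delta$ is another quasigroup tensor on the set $G$.

\begin{lemma}[Low-Rank Perturbation]\label{lem:perturb}
Suppose $\lambda$ has three mutually orthogonal invariant subspaces of dimension at least $p$. If $p\times p$ matrices satisfy $\delta_{abc}-\delta^G_{abc}=\frac1n\Trace(X_aY_bZ_c)$, then
\[
\Hinf(\delta)-3n^2\le2\sum_g\big(\|X_g\|_F^2+\|Y_g\|_F^2+\|Z_g\|_F^2\big)+\frac1n\sum_{g,h}\big(\|X_gY_h\|_F^2+\|Y_gZ_h\|_F^2+\|Z_gX_h\|_F^2\big).
\]
\end{lemma}

\begin{proof}
Let $J_1,J_2,J_3$ be isometries from $\mathbb C^p$ into the three subspaces, and set
\[
A_a=\lambda(a)+J_1X_aJ_2^\dagger,\qquad B_b=\lambda(b)+J_2Y_bJ_3^\dagger,\qquad C_c=\lambda(c)+J_3Z_cJ_1^\dagger.
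\]
Since $J_i^\dagger\lambda(g)J_j=0$ for $i\ne j$, all mixed terms of $T$ vanish, and $T=\delta$. The four terms of $A_aB_b$ occupy different blocks, so
\[
\|A_aB_b\|^2=1+\tfrac1n\big(\|X_a\|_F^2+\|Y_b\|_F^2+\|X_aY_b\|_F^2\big).
\]
Sum over $a,b$ and over the cyclic versions.
\end{proof}

\begin{lemma}[Distance of a Modified Table]\label{lem:dist}
Suppose the tables of $\delta$ and $\delta^G$ differ in exactly $h\ge1$ positions, at most $n/14$ of them on each line of $\delta^G$. Then $h/3\le d(\delta)\le h$.
\end{lemma}

\begin{proof}
The upper bound is immediate. Fix a labeling with $d$ mislabeled cells. Choose a random changed position $(a_1,b_1)$ and independent uniform $a_2,b_2,g\in G$. Consider the two rectangles of positions $(a_i,b_j)$ and $(a_ig,g^{-1}b_j)$, which carry the same outputs in $\delta^G$.

In a correctly labeled rectangle, three outputs determine the fourth, by a formula that does not depend on the rectangle. So either one of the eight cells is mislabeled, or one of the seven positions other than $(a_1,b_1)$ is changed. Given $(a_1,b_1)$, each of these seven is uniform on a line of $\delta^G$ through $(a_1,b_1)$ or on the whole table. It is therefore changed with probability at most $1/14$. Unconditionally, it equals any specified position with probability at most $1/(14h)$. Hence $1\le d/h+7d/(14h)+1/2$, which gives $d\ge h/3$.
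\end{proof}

\begin{theorem}[Sharpness at Every Scale]\label{thm:sharp}
Let $m=2\cdot4^j$, $j\ge0$, divide $n$, with $14m\le n$. There is a quasigroup $\delta$ of order $n$ with
\[
m^2/3\le d(\delta)\le m^2\qquad\text{and}\qquad\Hinf(\delta)-3n^2\asymp\Phi_n(d(\delta)).
\]
For $m=2$ its excess is at most $12n^{2/3}+12n^{1/3}$.
\end{theorem}

If $n\ge32$ is a power of two, every number in $[1,n^2]$ is within a constant factor of an admissible $m^2$.

\begin{proof}
Put $q=2^j$. Let $H$ be the real Pauli group of $q\times q$ matrices, generated by $-I_q$ and the $j$-fold tensor products of $I_2$, $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. It has order $m$, and its elements other than $\pm I_q$ are traceless. Take $G=H\times\mathbb Z_{n/m}$. Three characters of the cyclic factor give orthogonal invariant subspaces of dimension $m$.

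Obtain $\delta$ from $\delta^G$ by replacing the equation $abc=I_q$ by $abc=-I_q$ on $H^3$. This changes all $m^2$ positions of a subsquare and leaves a quasigroup. Lemma~\ref{lem:dist} gives the bounds on $d(\delta)$. The difference $\delta-\delta^G$ equals $-q^{-1}\Trace(abc)$ on $H^3$ and vanishes elsewhere.

Let $p=q\lceil m/\sqrt n\rceil$. Then $p\le q^2\le m$. Put $X_g=Y_g=-Z_g=(n/p)^{1/3}\,g\otimes I_{p/q}$ for $g\in H$, and zero otherwise. Lemma~\ref{lem:perturb} yields
\[
\Hinf(\delta)-3n^2\le6mn^{2/3}p^{1/3}+3m^2(n/p)^{1/3}.
\]
If $m^2\le n$, then $p=q$ and the right side is $O(n^{2/3}m^{7/6})$. Otherwise $p\asymp m^{3/2}n^{-1/2}$ and it is $O(n^{1/2}m^{3/2})$. Theorem~\ref{thm:main} gives the reverse inequality. For $m=2$ we have $p=1$.
\end{proof}

\section{Near-Minimizers and the Associativity Gap}
\label{sec:gap}

\begin{theorem}[Stability of the Minimizers]\label{thm:rigid}
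There is an absolute constant $c_1>0$ with the following property. Let $\Theta$ factorize a quasigroup of order $n$, with $\mathcal H(\Theta)\le3n^2+E$ and $0<E\le c_1n$. Then there are a group $G$ of order $n$, bijections $\alpha,\beta,\gamma:Q\to G$ and a unitary gauge in which
\[
\sum_a\|A_a-\lambda(\alpha(a))\|^2+\sum_b\|B_b-\lambda(\beta(b))\|^2+\sum_c\|C_c-\lambda(\gamma(c))\|^2\lesssim\frac En.
\]
This labeling has $O\big((E^3/n^2)^{4/7}\big)$ mislabeled cells.
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. Letting $E\to0$ recovers the classification of \citet{hhj}.

For $n\ge5$, let $\operatorname{gap}(n)$ be the least value of $\Hinf(\delta)-3n^2$ over quasigroups of order $n$ that are not group isotopes.

\begin{theorem}[Asymptotics of the Associativity Gap]\label{thm:gap}
As $n\to\infty$,
\[
(12-o(1))\,n^{2/3}\le\operatorname{gap}(n)\le O(n^{2/3}\log n).
\]
For even $n$, $\operatorname{gap}(n)=(12+o(1))\,n^{2/3}$.
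\end{theorem}

\begin{proof}
(\emph{Upper bounds.}) For even $n$, use Theorem~\ref{thm:sharp} with $m=2$. \citet{szabados} proved that, for every prime $r$, some other Latin square differs from the addition table of $\mathbb Z_r$ in $O(\log r)$ positions. Make this change in a subgroup of prime order of $\mathbb Z_n$. For large $n$, the result is not a group isotope by Lemma~\ref{lem:dist}. The difference of the two tensors has $O(\log n)$ entries $\pm1$. Apply Lemma~\ref{lem:perturb} with diagonal matrices, using one coordinate and three values $\pm n^{1/3}$ for each entry. The excess is $O(n^{2/3}\log n)$.

(\emph{Lower bound.}) Let $\Theta$ factorize a quasigroup that is not a group isotope. We may assume $\mathcal H(\Theta)\le3n^2+12n^{2/3}$. Apply Theorem~\ref{thm:rigid} with $E=12n^{2/3}$, and let $X_a,Y_b,Z_c$ be the differences that appear there. Their squared norms sum to $O(n^{-1/3})$. The tensor $\Delta_{abc}=\delta_{abc}-\mathbb I_{\{\alpha(a)\beta(b)\gamma(c)=1\}}$ has $O(1)$ nonzero entries. It has at least eight, because distinct Latin squares differ in at least four positions.

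Let $\cI,\cJ,\cK$ be the sets of rows, columns and outputs that meet the support of $\Delta$. Put $s_1=\sum_{\cI}\|X_a\|^2$, $s_2=\sum_{\cJ}\|Y_b\|^2$ and $s_3=\sum_{\cK}\|Z_c\|^2$. Expanding $T$ gives $\Delta_{abc}=\Tr(X_aY_bZ_c)+O(n^{-1/6})$. Hence $ns_1s_2s_3\ge8-o(1)$, and by AM--GM
\begin{equation}\label{eq:six}
s_1+s_2+s_3\ge(6-o(1))\,n^{-1/3}.
\end{equation}
On any cell, $T_{abc}=1$ gives the identity
\[
e_{abc}=\|A_aB_b-C_c^\dagger\|^2+\|C_cA_a-B_b^\dagger\|^2+\Tr\big((B_b^\dagger B_b-I_n)(C_cC_c^\dagger-I_n)\big).
\]
Fix $a\in\cI$. All but $O(n^{13/15})$ cells of this row have $b\notin\cJ$, $c\notin\cK$ and $\|Y_b\|,\|Z_c\|\le n^{-3/5}$. Such a cell is correctly labeled, and $\|Y_b\|_{\op},\|Z_c\|_{\op}\le n^{-1/10}$. Both norms in the identity are then at least $(1-n^{-1/10})\|X_a\|-2n^{-3/5}$, and the trace is $O(n^{-6/5})$. So $e_{abc}\ge2\|X_a\|^2-o(n^{-1/3})$.

The same argument applies to $\cJ$ and $\cK$, and no cell is used twice. As all excesses are nonnegative, \eqref{eq:six} gives
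\[
\mathcal H(\Theta)-3n^2\ge2n(s_1+s_2+s_3)-o(n^{2/3})\ge(12-o(1))\,n^{2/3}.\qedhere
\]
\end{proof}

\section{Conclusion}

The sensitivity objective detects group structure at a rate independent of the order. A relative excess $\epsilon$ leaves at most an $O(\epsilon^{4/3})$ fraction of the table unexplained by a group, and the exponent $4/3$ cannot be improved. When fewer than $n$ cells are unexplained, the stronger law $n^{2/3}d^{7/12}$ takes over. It ends in a gap of order $n^{2/3}$, realized for even $n$ by switching one $2\times2$ subsquare.

\paragraph{Limitations and Future Work.}
The function $\Phi_n$ describes the cheapest tables at a given distance, and an individual table may cost more. We have not optimized $c_0$. For odd $n$, a factor of order $\log n$ separates our bounds on the gap. Non-cancellative targets and partially observed tables are not treated here.

\begin{thebibliography}{99}
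\bibitem[Bojanczyk et~al.(1992)]{bgv} A.~Bojanczyk, G.~Golub and P.~Van Dooren. Periodic Schur decomposition: algorithms and applications. \emph{Proc.\ SPIE} 1770, 1992.
\bibitem[Curto and Yoon(2016)]{cy} R.~Curto and J.~Yoon. Toral and spherical Aluthge transforms of 2-variable weighted shifts. \emph{C.~R.\ Math.\ Acad.\ Sci.\ Paris} 354, 2016.
\bibitem[De~Chiffre et~al.(2019)]{dot} M.~De Chiffre, N.~Ozawa and A.~Thom. Operator algebraic approach to inverse and stability theorems for amenable groups. \emph{Mathematika} 65, 2019. arXiv:1706.04544.
\bibitem[Fournier(1977)]{fournier} J.~Fournier. Sharpness in Young's inequality for convolution. \emph{Pacific J.\ Math.} 72, 1977.
\bibitem[Gohberg and Krein(1970)]{gk} I.~Gohberg and M.~Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.
\bibitem[Gowers and Hatami(2017)]{gh} W.~T.~Gowers and O.~Hatami. Inverse and stability theorems for approximate representations of finite groups. \emph{Sbornik: Mathematics} 208, 2017.
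\bibitem[Gowers and Long(2020)]{gl} W.~T.~Gowers and J.~Long. Partial associativity and rough approximate groups. \emph{Geom.\ Funct.\ Anal.} 30, 2020. arXiv:1904.08732.
\bibitem[Huh(2025)]{huh2025} D.~Huh. Discovering group structures via unitary representation learning. \emph{ICLR}, 2025.
\bibitem[Huh(2026)]{huh2026} D.~Huh. Open problem: separating geometric and algorithmic compression via Cayley-table completion. arXiv:2605.29885, 2026.
\bibitem[Huh et~al.(2025)]{hhj} D.~Huh, L.~Horesh and H.~Jeong. Functional compression as Occam's razor: algebraic complexity from sensitivity minimization. arXiv:2511.23152, 2025.
\bibitem[Szabados(2014)]{szabados} M.~Szabados. Distances of group tables and latin squares via equilateral triangle dissections. \emph{J.\ Combin.\ Theory Ser.\ A} 123, 2014.
\end{thebibliography}

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:gauge}: The Case $k\le k_0$}
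\label{app:gauge}

All slices in this subsection are the original ones.

\paragraph{Pair products are nearly unitary.}
Put the slices $A,B,C$ of a cell of excess $e$ in triangular form. Let $F_1,F_2,F_3$ be diagonal unitaries carrying the phases of the diagonals of $AB$, $CA$, $BC$. With the notation of Lemma~\ref{lem:round}, AM--GM and \eqref{eq:roots} give
\begin{equation}\label{eq:pairs}
\|AB-F_1\|^2+\|CA-F_2\|^2+\|BC-F_3\|^2\le6+e-6\,\E|\omega_i|^2\lesssim e,
\end{equation}
where we used $|\omega|^2\ge2\operatorname{Re}\omega-1$.

\paragraph{One cell has nearly unitary slices.}
By averaging, choose a cell $(a_0,b_0,c_0)$ for which its own excess and the mean excesses of its three lines are all at most $4\epsilon$. For this cell, \eqref{eq:roots} gives $|\omega_i-1|\lesssim\sqrt k$ for all $i$, and \eqref{eq:pairs} holds in operator norm with errors $O(\sqrt k)$. The matrix $F_1F_2F_3$ has diagonal entries $\mu_i^2/|\mu_i|^2$, so it is within $O(\sqrt\epsilon)$ of $I_n$ by \eqref{eq:roots}. Hence $(ABC)^2=(AB)(CA)(BC)=I_n+N$ with $\|N\|\lesssim\sqrt\epsilon$ and $\|N\|_{\op}\le1/2$.

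The eigenvalues of $ABC$ have positive real part, so $ABC$ is the principal square root of $I_n+N$. The binomial series gives $\|ABC-I_n\|\lesssim\sqrt\epsilon$. Thus $C=(AB)^{-1}ABC$ is within $O(\sqrt\epsilon)$ of $F_1^\dagger$. By cyclic symmetry, each of $A_{a_0},B_{b_0},C_{c_0}$ is within $O(\sqrt\epsilon)$ of a unitary.

\paragraph{Propagation.}
Let $V$ be a unitary within $O(\sqrt\epsilon)$ of $B_{b_0}$. Then $\|B_{b_0}^{-1}\|_{\op}\le2$. For any row $a$, \eqref{eq:pairs} provides a unitary $F$ with $\|A_aB_{b_0}-F\|^2\lesssim e_{ab_0*}$, and
\[
\|A_a-FV^\dagger\|\le2\big(\|A_aB_{b_0}-F\|+\|B_{b_0}-V\|\big).
\]
So the distances $r_a$ from $A_a$ to $\mathrm U(n)$ satisfy $\E r_a^2\lesssim\epsilon$. For $\mathsf A=\E_aA_a^\dagger A_a$ we obtain $\|\mathsf A-I_n\|\le\E(2r_a+\sqrt n\,r_a^2)\lesssim\sqrt\epsilon$. The same holds for $\mathsf B=\E_bB_bB_b^\dagger$. Consequently
\[
\E_{a,b}\|A_aB_b\|^2=\Tr(\mathsf A\mathsf B)=\E_a\|A_a\|^2+\E_b\|B_b\|^2-1+O(\epsilon).
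\]
Adding the cyclic versions and using $\mathcal H\le(3+\epsilon)n^2$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}: Sparse Bound}
\label{app:sparse}

We return to the notation of Proposition~\ref{prop:group}. Fix a row $a$ with $t_a\lesssim\sqrt\epsilon$, and for each cell $(a,b,c)$ of this row put $F_c=(A_aB_b)^\dagger$. Exact reconstruction and $\|A_aB_b-\hat A_a\hat B_b\|\le t_a+t_b+\sqrt n\,t_at_b$ give
\begin{equation}\label{eq:dual}
\langle F_c,C_{c'}\rangle=\mathbb I_{\{c=c'\}},\qquad\E_c\big(\|F_c-W_c\|^2+\|C_c-W_c\|^2\big)\lesssim\epsilon(1+k).
\end{equation}

\begin{lemma}[Bessel Inequality on Small Sets]\label{lem:bessel}
If $\Gamma\subseteq G$ and $|\Gamma|\epsilon(1+k)\le2$, then $\sum_{g\in\Gamma}|\langle\pi(g),X\rangle|^2\lesssim\|X\|^2$ for every matrix $X$.
\end{lemma}

\begin{proof}
Singletons are trivial. After splitting $\Gamma$ into $O(1)$ parts, we may therefore assume that $|\Gamma|\epsilon(1+k)$ is a sufficiently small constant. All but an $O(\epsilon)$ fraction of $G$ consists of labels of light outputs. By \eqref{eq:dual} and averaging, there is $h\in G$ such that each $hg$, $g\in\Gamma$, labels a light output $c(g)$, and
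\[
\sum_{g\in\Gamma}\big(\|F_{c(g)}-\pi(h)\pi(g)\|^2+\|C_{c(g)}-\pi(h)\pi(g)\|^2\big)\le1.
\]
Let $\mathbf F,\mathbf C,\mathbf P:\mathbb C^\Gamma\to\mathbb C^{n\times n}$ send the basis vector $g$ to $F_{c(g)}$, $C_{c(g)}$ and $\pi(h)\pi(g)$. Then $\mathbf F^*\mathbf C$ is the identity, and $\mathbf F,\mathbf C$ are within $1$ of $\mathbf P$ in operator norm. For a unit vector $v$,
\[
1=\langle\mathbf Fv,\mathbf Cv\rangle\ge\|\mathbf Pv\|^2-2\|\mathbf Pv\|-1.
\]
Hence $\|\mathbf P\|_{\op}\le3$. Apply $\mathbf P^*$ to $\pi(h)X$.
\end{proof}

On triples of light lines, put $\Delta_{abc}=\delta_{abc}-\mathbb I_{\{\alpha(a)\beta(b)\gamma(c)=1\}}$. Every mislabeled cell with three light lines is in the support of $\Delta$.

\begin{lemma}[Box Estimate]\label{lem:box}
Let $\cI,\cJ,\cK$ be sets of at most $R$ light rows, columns and outputs, with weights at most $x,y,z$, respectively. Suppose $R\epsilon(1+k)\le2$ and $\sqrt R\max\{xy,yz,zx\}\le1/12$. Put $M=|\cI||\cJ||\cK|$. The number $N$ of nonzero entries of $\Delta$ in $\cI\times\cJ\times\cK$ satisfies
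\[
N\lesssim\sqrt M\Big(nx^2y^2z^2+x^2\sqrt{|\cI|}+y^2\sqrt{|\cJ|}+z^2\sqrt{|\cK|}+\epsilon\sqrt M\Big).
\]
\end{lemma}

\begin{proof}
The bracket does not increase on passing to a sub-box. We may thus assume that $N>0$ and that the box maximizes $N/\sqrt M$ among its nonempty sub-boxes. Put $\kappa=10^{-5}$. Any set of at most $\kappa|\cI|$ rows then carries at most $\sqrt\kappa N$ nonzero entries, and likewise for columns and outputs.

Write $X_a=A_a-U_a$, $Y_b=B_b-V_b$, $Z_c=C_c-W_c$. Expanding $T$ by degree in $X,Y,Z$ gives $\Delta=\Delta_0+\Delta_1+\Delta_2+\Delta_3$ on the box, where the indicator is included in $\Delta_0$. Proposition~\ref{prop:group}(i) gives $\|\Delta_0\|_F^2\lesssim\epsilon M$. Applying Lemma~\ref{lem:bessel} in $b$ or in $c$,
\[
\sum_{a,b,c}|\Tr(X_aV_bW_c)|^2\lesssim x^2|\cI|\min\{|\cJ|,|\cK|\}\le x^2\sqrt{|\cI|}\sqrt M.
\]
Together with its cyclic versions, this bounds $\|\Delta_1\|_F^2$ as required.

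Let $P_1$ be the spectral projection of the Gram matrix $(\Tr(X_aX_{a'}^\dagger))_{a,a'\in\cI}$ for the eigenvalues above $x^2/\kappa$. Its rank is at most $\kappa|\cI|$. Define $P_2,P_3$ likewise. A prime denotes the result of applying $1-P_1$, $1-P_2$, $1-P_3$ in the indices $a$, $b$, $c$, respectively. Then $\|X'_a\|\le x$, and the Gram matrix $\mathsf G_X$ of $X'$ satisfies $\|\mathsf G_X\|_F^2\le x^4|\cI|/\kappa$.

The projections change $\Delta$ only slightly. In each of its positive and negative parts, different rows have disjoint supports in $(b,c)$. If row $a$ has $N_a$ nonzero entries, it follows that
\[
\|P_1\Delta\|_F^2\le2\sum_a(P_1)_{aa}N_a\le2\sqrt\kappa\,N.
\]
Here we used that the diagonal entries of $P_1$ lie in $[0,1]$ and sum to its rank. Thus $\|\Delta-\Delta'\|_F\le3(2\sqrt\kappa N)^{1/2}\le\sqrt N/4$.

By Cauchy--Schwarz, $U'_a,V'_b,W'_c$ have operator norm at most $\sqrt R$. Every entry of $\Delta_2'$ therefore has modulus at most $\sqrt R(xy+yz+zx)\le1/4$. Taking Euclidean norms on the support of $\Delta$, we obtain
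\begin{equation}\label{eq:half}
\tfrac12\sqrt N\le\|\Delta_0\|_F+\|\Delta_1\|_F+\|\Delta_3'\|_F.
\end{equation}

The last term is bounded by a Loomis--Whitney-type inequality. Put $\mathbf X=\sum_aX'_a\otimes\overline{X'_a}$, so that $\|\mathbf X\|_F=n\|\mathsf G_X\|_F$, and define $\mathbf Y,\mathbf Z$ likewise. Then
\[
\|\Delta_3'\|_F^2=\sum_{a,b,c}|\Tr(X'_aY'_bZ'_c)|^2=\frac{\Trace(\mathbf{XYZ})}{n^2}\le n\|\mathsf G_X\|_F\|\mathsf G_Y\|_F\|\mathsf G_Z\|_F\lesssim nx^2y^2z^2\sqrt M.
\]
Substituting into \eqref{eq:half} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Put $D=(nk^3)^{4/7}$. If $k\ge n^{1/4}$, then $n^2\epsilon^{4/3}\le D$ and Proposition~\ref{prop:dense} applies. Assume $k<n^{1/4}$. Then $\sqrt n\,k^2\le D\le n$. Set
\[
\theta\coloneqq kD^{-1/2}=(\epsilon/n)^{1/7},\qquad\zeta\coloneqq kD^{-1/4}=(k^4/n)^{1/7}<1.
\]
Note that $\theta$ is small and $\theta\zeta=D/(nk)$. It suffices to bound the number of mislabeled cells by $O(D+D^{7/8})$: if this number is nonzero, the bound forces $D\gtrsim1$. Since $n^2\epsilon^{3/2}=D^{7/8}$, Lemma~\ref{lem:cubic} lets us restrict to cells satisfying \eqref{eq:cubic}.

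\emph{Step 1: three more families of $O(D)$ cells.}
By the first inequality of \eqref{eq:cubic} and Cauchy--Schwarz, a heavy row $a$ contains $O(\sqrt n\,x_a\sum_by_bz_{a\circ b})=O(\sqrt n\,x_ak)$ such cells. As $x_a\le x_a^2/\eta$, all heavy lines together contribute $O(\sqrt n\,k^2)=O(D)$. Cells in which two weights have product above $\theta$ number $O(k^2/\theta^2)=O(D)$. Cells with $(x_ay_bz_c)^{2/3}\le\theta\zeta$ have $e_{abc}\gtrsim1/(\theta\zeta)$ by \eqref{eq:cubic}, so they number $O(nk\theta\zeta)=O(D)$. Discard all three families.

\emph{Step 2: dyadic classes.}
Round the weights of each remaining cell up to $(x,y,z)=\sqrt\theta\,(\xi_1,\xi_2,\xi_3)$, where the $\xi_i$ are integer powers of two. Put
\[
q_1=\xi_2\xi_3,\quad q_2=\xi_3\xi_1,\quad q_3=\xi_1\xi_2,\quad v=\xi_1\xi_2\xi_3,\quad w=nx^2y^2z^2=D^{1/4}v^2.
\]
For every class that occurs, Step~1 and \eqref{eq:cubic} give
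\begin{equation}\label{eq:class}
q_i\le4,\qquad v=\sqrt{q_1q_2q_3}\le8,\qquad\zeta\le v^{2/3},\qquad w\ge\eta^2.
\end{equation}
The class involves $m_i\lesssim\sqrt D/\xi_i^2$ light lines of type $i$. Split them into $\lceil m_i/R\rceil$ blocks of size at most $R=\lfloor(48\theta)^{-2}\rfloor\asymp\theta^{-2}$. Lemma~\ref{lem:box} applies to each resulting box, because $R\epsilon(1+k)\le\theta\zeta+D/n\le2$ and $4\theta\sqrt R\le1/12$.

\emph{Step 3: the count in one class.}
The square roots of the block sizes of type $i$ sum to at most $\sqrt{m_i}+m_i/\sqrt R\lesssim D^{1/4}\xi_i^{-2}(\xi_i+\zeta)$. By \eqref{eq:class} and $\xi_1=q_2q_3/v$,
\[
\prod_i(\xi_i+\zeta)=v+\zeta\sum_iq_i+\zeta^2\sum_i\xi_i+\zeta^3\lesssim v^{1/3}.
\]
Hence $\sum_{\text{boxes}}\sqrt M\lesssim Dv^{1/3}/w$. For the other terms of Lemma~\ref{lem:box}, we have
\[
x^2\sqrt{m_1}\lesssim\zeta\xi_1\le q_2q_3v^{-1/3},\qquad
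\epsilon\sum_{\text{boxes}}M\lesssim\frac{\epsilon D^{3/2}}{v^2}=\frac{\zeta^4D}w\lesssim Dv^{1/3}.
\]
The number of mislabeled cells in the class is therefore at most a constant times
\[
D\Big((q_1q_2q_3)^{1/6}+\frac{q_2q_3+q_3q_1+q_1q_2}w\Big).
\]

\emph{Step 4: summation.}
A class is determined by $(q_1,q_2,q_3)$, and also by $w$ together with any two of the $q_i$. Each $q_i$ is a power of two that is at most $4$, and $w$ ranges over a progression of ratio $4$ bounded below by $\eta^2$. All the sums are convergent geometric series, so the total is $O(D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}: Stability of the Minimizers}
\label{app:rigid}

We use the theorem of \citet{gh} in the form stated by \citet[Theorem~1.6]{dot}. Let $G$ be finite, let $0<s<1/16$, and let $\pi:G\to\mathrm U(n)$ satisfy $\|\pi(gh)-\pi(g)\pi(h)\|<s$ for all $g,h$. Then there are $n'\in[n,(1-4s^2)^{-1}n]$, a representation $\rho:G\to\mathrm U(n')$ and an isometry $J:\mathbb C^n\to\mathbb C^{n'}$ with $\|\pi(g)-J^\dagger\rho(g)J\|<42s$ for all $g$.

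Take $\epsilon=E/n^2$, so that $k=E/n\le c_1$. For small $c_1$, Lemma~\ref{lem:gauge} requires no transformation, and Proposition~\ref{prop:group} uses only a unitary gauge. All weights are $O(\sqrt k)$, so all lines are light. Since $|G|=n+O(k)$ is an integer, $|G|=n$ and $\alpha,\beta,\gamma$ are bijections. Lemma~\ref{lem:cubic} leaves them unchanged, and Proposition~\ref{prop:sparse} bounds the number of mislabeled cells.

Apply the quoted theorem with $s=O(\sqrt\epsilon)$. Then $n'=n+O(k)=n$, so $\pi$ is uniformly within $O(\sqrt\epsilon)$ of a unitary representation $\rho$ on $\mathbb C^n$. By Proposition~\ref{prop:group}(ii), the claimed distance bound holds with $\rho$ in place of $\lambda$.

It remains to identify $\rho$. Let $\mathbf F,\mathbf C,\mathbf P:\mathbb C^Q\to\mathbb C^{n\times n}$ send the basis vector $c$ to $F_c$, $C_c$ and $\rho(\gamma(c))$. By \eqref{eq:dual}, $\mathbf F^*\mathbf C=I_n$, and both maps are within $O(\sqrt k)$ of $\mathbf P$ in Hilbert--Schmidt norm. As in Lemma~\ref{lem:bessel}, $\|\mathbf P\|_{\op}\le3$. Hence
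\[
\frac1n\sum_{g\in G}|\Trace\rho(g)-\Trace\lambda(g)|^2=\|\mathbf P^*\mathbf P-I_n\|_F^2\lesssim k.
\]
The left side is an integer by orthogonality of characters, so it vanishes when $c_1$ is small. Thus $\rho$ is unitarily equivalent to $\lambda$, and one more unitary gauge transformation completes the proof. \qed

\end{document}
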